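# Network-based Projectors for Optimal Recovery at Every Condition Number in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

*A network that approximately projects onto the range of a generator can be used to solve linear inverse problems. Raj, Li and Bresler proved that projected gradient descent with a $\delta$-approximate projector reaches squared error $O(\delta)$ if the restricted condition number $\kappa$ of the measurement matrix is below 2. We remove both the restriction on $\kappa$ and the error floor, using only the further fact that the network is a continuous map. For every $\kappa$, our method reaches squared error $\varepsilon$ with $O(\sqrt\kappa\log(1/\varepsilon)+\kappa\delta/\varepsilon)$ projector calls, and it is stable under noise. For $\kappa\ge2$, this count is optimal among deterministic methods. The guarantee extends to projectors with a small relative error, whose ranges can be non-convex. For discontinuous projectors and matrices with orthonormal rows, we replace the threshold 2 by $1+1/\nu$, where $\nu\le1$ measures the non-convexity of the range. This threshold is sharp under a one-point eigenvalue condition.*

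## 1. Introduction

In compressed sensing, super-resolution and inpainting, an image $x^*\in\mathbb R^n$ must be estimated from
$$y=Ax^*+v,\qquad A\in\mathbb R^{m\times n},$$
where $v$ is noise and $m$ is typically much smaller than $n$. Bora *et al.* [2] supplied the missing information by assuming that $x^*$ lies in the range $R(G)$ of a trained generator. Shah and Hegde [3] applied projected gradient descent (PGD) to this model. Raj, Li and Bresler [1] replaced the projection by a trained network, obtaining network-based PGD (NPGD).

The main theorem of [1] assumes that $A$ has restricted eigenvalues $\alpha,\beta$ on $R(G)$ with $\kappa=\beta/\alpha<2$, and that the network has additive error $\delta$. Without noise, NPGD then converges with factor $\kappa-1$ per step to squared error at most $\kappa\delta/(2-\kappa)$.

Related global guarantees have similar restrictions. Blumensath [4] requires $\kappa<1.5$. Golbabaee and Davies [5] require $\kappa<2$, and a smaller threshold if the projector has relative error. Hegde [6] also assumes $\kappa<2$ and leaves its relaxation open. Traonmilin *et al.* [7] need the product of a restricted isometry constant and a restricted Lipschitz constant to be below one. Results on non-convex alternating projections, such as [8], allow poor conditioning but are local. The restriction matters in practice: the histograms in [1] show that $\kappa<2$ often fails.

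These global analyses do not use the continuity of the network. We show that continuity forces averages of the network's outputs to stay close to $R(G)$, and we build recovery methods on such averages. In the setting of [1], the comparison is as follows.

| Result | Allowed $\kappa$ | Decay per call | Limiting squared error |
|---|---|---|---|
| NPGD [1] | $\kappa<2$ | $\kappa-1$ | $\kappa\delta/(2-\kappa)$ |
| NPGD, Proposition 1 | all | $(1-1/\kappa)^2$ | $\kappa^2\delta$ |
| Algorithm 1, Theorem 1 | all | $1-\Omega(1/\sqrt\kappa)$ | $0$, approached as $O(\kappa\delta/T)$ after $T$ calls |

The argument also shows that the additive error model of [1] is restrictive: it forces the closure of $R(G)$ to be convex. We therefore prove Theorem 1 in a more general model that includes relative error and admits non-convex ranges. Theorem 2 drops continuity altogether, and Theorem 3 gives lower bounds.

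## 2. Problem Formulation

Let $S=R(G)$ contain at least two points, let $x^*\in S$, and write $d(w)=\inf_{x\in S}\|w-x\|$. The noise $v$ is an arbitrary vector. The prior is accessed through a map $P:\mathbb R^n\to S$, and the cost of a method is its number of calls to $P$. NPGD is the iteration
$$x_{t+1}=P\big(x_t-\beta^{-1}A^T(Ax_t-y)\big).\tag{1}$$

In [1], $P=G\circ G^\dagger$, where $G^\dagger$ is a trained encoder. Both networks consist of linear, activation, normalization and attention layers, so $P$ is continuous. We never need a Lipschitz constant or a modulus of continuity for $P$.

## 3. Proposed Method

### 3.1 Averaging the Projector's Outputs

The eigenvalue condition controls $A$ only on differences of points of $S$. An average of such points could therefore fit the measurements and still be far from $x^*$. This cannot happen if the average is close to $S$, which Lemma 1 guarantees when $P$ is continuous.

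That lemma is a quantitative form of the fixed-point argument for the convexity of Chebyshev sets, due to Vlasov (see [9]). Continuous near-best approximation was studied by Kainen, Kůrková and Vogt [10]. Our measure of non-convexity is a variance version of Michael's paraconvexity [11]. In the converse direction, Repovš and Semenov [12] construct continuous near-best retractions onto paraconvex sets.

### 3.2 Dual Scheme

Fix a center $c$ and define
$$\ell(x,p)=\|x-c\|^2-2\langle p,Ax-y\rangle .\tag{2}$$
This differs from $\|x-(c+A^Tp)\|^2$ by a term independent of $x$, so one call to $P$ approximately minimizes $\ell(\cdot,p)$ over $S$. We update $p$ so that the residuals of the outputs cancel, and take the average output as the next center. As in [1], neither retraining nor the Jacobian of $G$ is required.

Dual acceleration with primal averaging goes back to Nesterov [13]. Its trade-off with oracle error is studied in [14], and our use of the last residual as a prediction follows the optimistic view of acceleration in [15]. The analysis here must also handle a non-convex $S$ and an oracle error that grows with $p$.

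## 4. Theoretical Study

### 4.1 Convergence Analysis

**Definition 1 (Restricted eigenvalue constraint [1]).** For $0<\alpha\le\beta$, the matrix $A$ satisfies $REC(S,\alpha,\beta)$ if
$$\alpha\|x-x'\|^2\le\|A(x-x')\|^2\le\beta\|x-x'\|^2\qquad(x,x'\in S).$$

**Definition 2 (Approximate projector).** For $\gamma,\delta\ge0$, a map $P:\mathbb R^n\to S$ is a $(\gamma,\delta)$-projector if
$$\|w-P(w)\|^2\le(1+\gamma)\,d(w)^2+\delta\qquad(w\in\mathbb R^n).$$

The case $\gamma=0$ is the definition in [1]. Throughout, we write
$$\kappa=\beta/\alpha,\qquad \chi=\|A\|^2/\alpha\ge1,\qquad \mu=\gamma\chi .$$

**Definition 3 (Convexity defect).** Given $\delta$, the set $S$ has defect at most $\nu$ if every finite convex combination $\bar x=\sum_i\lambda_ix_i$ of points of $S$ satisfies
$$d(\bar x)^2\le\nu(V+\delta),\qquad V=\sum_i\lambda_i\|x_i-\bar x\|^2 .$$

Every set has defect at most 1, because $\min_i\|x_i-\bar x\|^2\le V$.

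**Lemma 1.** *If $S$ has a continuous $(\gamma,\delta)$-projector, then $S$ has defect at most $\gamma$.*

Non-convex ranges occur for every $\gamma>0$. For example, take $G(z)=(z,\varphi(z))$ with $\varphi$ any $\sqrt\gamma$-Lipschitz map, and $G^\dagger(z,u)=z$. For all $z'$,
$$\|u-\varphi(z)\|\le\|u-\varphi(z')\|+\sqrt\gamma\,\|z-z'\|\le\sqrt{1+\gamma}\,\|(z,u)-G(z')\|.$$
Thus $G\circ G^\dagger$ is a continuous $(\gamma,0)$-projector.

Our algorithm uses rounds whose lengths lie between
$$N_0=\big\lceil\max\{12\sqrt\kappa,\ 144^3\mu\kappa\}\big\rceil\quad\text{and}\quad N_1=\frac{\kappa}{144\mu},$$
with $N_1=\infty$ if $\mu=0$.

> **Algorithm 1: Dual NPGD**
>
> **Input:** $A,y,P,\alpha,\beta,\gamma$ and a budget $T\ge4N_0$.
>
> **Round of length $N$ from center $c$:**
> 1. Set $B=\max\{1,144\kappa/N\}$, $\eta=B/(4\beta)$ and $p_0=r_0=Z_0=0$.
> 2. For $t=1,\dots,N$, compute
> $$p_t=\frac{Bp_{t-1}-\eta(Z_{t-1}+r_{t-1})}{B+1},\qquad s_t=P(c+A^Tp_t),$$
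> $$r_t=As_t-y,\qquad Z_t=Z_{t-1}+r_t .$$
> 3. Replace $c$ by $\frac1N\sum_{t=1}^N s_t$.
>
> **Schedule:** Start from $c=0$ and run $\lfloor T/(2N_0)\rfloor$ rounds of length $N_0$. Then run rounds of lengths $2N_0,4N_0,\dots$, as long as the length is at most $\min\{T/4,N_1\}$.
>
> **Output:** the final center $\hat x$.

**Theorem 1.** *Let $A$ satisfy $REC(S,\alpha,\beta)$, with no restriction on $\kappa$. Let $P$ be a continuous $(\gamma,\delta)$-projector with $\mu\le2\cdot10^{-5}$. For every $x^*\in S$ and every $v$, Algorithm 1 makes at most $T$ calls and*
$$\|\hat x-x^*\|^2\le4\cdot2^{-T/N_0}\|x^*\|^2+1536\max\Big\{\frac\kappa T,\,36\mu\Big\}\delta+\frac{576\|v\|^2}{\alpha}.$$
*In particular, for the $\delta$-approximate network projector of [1] and $v=0$,*
$$\|\hat x-x^*\|^2\le4\cdot2^{-T/(13\sqrt\kappa)}\|x^*\|^2+\frac{1536\,\kappa\delta}{T}.$$

*Proof.* See Appendix A, which also proves Lemma 1.

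A network of fixed additive accuracy therefore recovers $x^*$ to any precision. The algorithm does not need to know $\delta$, $\|v\|$ or $\|x^*\|$.

For relative error, the closest result is [5, Theorem 2]. In our notation it requires $\mu<1$ and $\kappa<1+(1-\sqrt\mu)^2$. Theorem 1 needs a smaller absolute bound on $\mu$ but allows every $\kappa$. We have not optimized the constants, and Section 4.2 allows much larger $\mu$ at a slower rate.

The guarantee for the unmodified algorithm of [1] improves as well.

**Proposition 1.** *Let $A$ satisfy $REC(S,\alpha,\beta)$, let $P$ be a continuous $(0,\delta)$-projector, and let $v=0$. For every $\kappa$ and every $x_0$, iteration (1) satisfies*
$$\|x_{t+1}-x^*\|\le(1-1/\kappa)^t\|x_1-x^*\|+\kappa\sqrt\delta .$$

*Proof.* See Appendix A.

For $1<\kappa<2$ we have $(1-1/\kappa)^2<\kappa-1$ and $\kappa^2<\kappa/(2-\kappa)$. Both the rate and the limiting error are thus strictly better than in [1].

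### 4.2 Threshold for Arbitrary Projectors

We now allow $P$ to be discontinuous. Let $v=0$, and assume only the one-point condition of [5]:
$$\|A(x-x^*)\|^2\ge\alpha\|x-x^*\|^2\qquad(x\in S).\tag{3}$$
Suppose that $S$ has defect at most $\nu$. With $A^+$ the pseudo-inverse, put
$$\Delta=1-(\chi-1)\big(\gamma+(1+\gamma)^2\nu\big),\qquad u(x)=A^+(Ax-y).$$
The next algorithm updates the multiplier by the follow-the-regularized-leader rule of online learning.

> **Algorithm 2: Dual NPGD without momentum**
>
> Set $c_0=A^+y$ and $N=\lceil16\chi/\Delta^2\rceil$. For $j=0,1,\dots$:
> 1. Set $Z_0=0$. For $t=1,\dots,N$, compute
> $$p_t=-\frac{Z_{t-1}}{4/\Delta+\gamma t},\qquad s_t=P(c_j+p_t),\qquad Z_t=Z_{t-1}+u(s_t).$$
> 2. Set $s=P\big(\frac1N\sum_t s_t\big)$ and $c_{j+1}=s-u(s)$.

**Theorem 2.** *Assume (3) and $v=0$. Let $S$ have defect at most $\nu$, and let $P$ be any $(\gamma,\delta)$-projector. If $\Delta>0$, then*
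$$\|c_j-x^*\|\le(1-\Delta/4)^j\|x^*\|+8\sqrt{\chi\delta}/\Delta .$$

*Proof.* See Appendix B.

For $\gamma=0$, the condition is
$$\chi<1+1/\nu .$$
The matrices designed in [1] have orthonormal rows and are analyzed with $\beta=1$, so that $\chi=\kappa$. For them, the threshold 2 is the worst case $\nu=1$, and every set with a smaller defect has a larger threshold. When $\|A\|^2$ is much larger than $\beta$, Theorem 2 does not supersede the condition $\kappa<2$ for discontinuous projectors.

For continuous $P$, Lemma 1 lets us take $\nu=\gamma$. Recovery then holds whenever
$$\gamma(\chi-1)<\frac1{1+(1+\gamma)^2}.\tag{4}$$

### 4.3 Lower Bounds

A *$T$-call method* is a deterministic algorithm that knows $A$, $y$ and all parameters, and accesses $S$ only through $T$ adaptive calls to $P$. Its output $\hat x$ can be any vector.

**Theorem 3.** *Fix $T\ge1$, $D>0$ and a $T$-call method. In each case below there is an instance, in dimension $O(T)$, in which $A$ has orthonormal rows, $v=0$, $\|x^*\|\le D$, and the stated properties hold.*

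*(a) Given $\kappa>1$: REC holds with ratio $\kappa$, $P$ is a continuous exact projector, and*
$$\|\hat x-x^*\|^2\ge\frac{D^2}4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2T}.$$

*(b) Given $\kappa>1$ and $\delta>0$: $REC(S,1/\kappa,1)$ holds, $P$ is a continuous $(0,\delta)$-projector, and*
$$\|\hat x-x^*\|^2\ge\min\Big\{D^2,\frac{(\kappa-1)\delta}{2T}\Big\}.$$

*(c) Given $\chi>1$, $\gamma>0$ and $\delta\ge0$: $S$ is convex, $REC(S,1/\chi,1/\chi)$ holds, $P$ is a continuous $(\gamma,\delta)$-projector, and*
$$\|\hat x-x^*\|^2\ge\begin{cases}D^2&\text{if }\gamma(\chi-1)\ge1,\\ \min\{D^2,\ \gamma(\chi-1)\delta/(1+\gamma)\}&\text{otherwise.}\end{cases}$$

*(d) Given $0<\nu<1$: $S$ has defect at most $\nu$ with $\delta=0$, condition (3) holds with $\chi=1+1/\nu$, $P$ is an exact projector, and $\|\hat x-x^*\|\ge D$.*

*Proof.* See Appendix C.

Parts (c) and (d) show that the condition $\Delta>0$ in Theorem 2 is sharp when $\nu=0$, and when $\gamma=0$ and $0<\nu<1$. Part (c) also shows that (4) is sharp up to a factor tending to 2 as $\gamma\to0$, and that the term $\mu\delta$ in Theorem 1 is necessary for $\chi\ge2$.

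**Corollary 1.** *Let $\kappa\ge2$, $v=0$, $\|x^*\|\le D$ and $0<\varepsilon\le D^2/8$. For continuous $\delta$-approximate projectors, the number of calls that a deterministic method needs to guarantee $\|\hat x-x^*\|^2\le\varepsilon$ in every dimension is*
$$\Theta\Big(\sqrt\kappa\,\log\frac{D^2}{\varepsilon}+\frac{\kappa\delta}{\varepsilon}\Big).$$

*Proof.* Theorem 1 gives the upper bound. For $\kappa\ge2$ we have $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\le4/\sqrt\kappa$, so Theorem 3(a) forces $T\ge\frac{\sqrt\kappa}8\log\frac{D^2}{4\varepsilon}$. Theorem 3(b) forces $T\ge\kappa\delta/(4\varepsilon)$. ∎

## 5. Conclusion

For the network projectors of [1], recovery is possible at every restricted condition number and to any accuracy, and Corollary 1 gives its optimal cost. For more general projectors, the admissible conditioning is governed by the relative error and the convexity defect of the range.

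Three questions remain. We have no lower bound matching the term $\mu\kappa$ in $N_0$, which affects the order of the bound only when $\mu\gg\kappa^{-1/2}$. The example in Theorem 3(d) satisfies (3) but not the two-point REC, under which the threshold might be larger. Finally, our lower bounds cover only deterministic methods.

## Appendix A: Proof of Theorem 1

### Proof of Lemma 1

Suppose $b=d(\bar x)>0$, and fix $t>0$. The map
$$w\mapsto\bar x+t\,\frac{\bar x-P(w)}{\|\bar x-P(w)\|}$$
is continuous and sends the closed ball of radius $t$ about $\bar x$ into itself. By Brouwer's theorem it has a fixed point $w$. This point satisfies
$$\|w-\bar x\|=t,\qquad\|w-P(w)\|=t+\|\bar x-P(w)\|\ge t+b.$$
Also $d(w)^2\le\sum_i\lambda_i\|w-x_i\|^2=t^2+V$. Definition 2 now gives
$$2tb+b^2\le\gamma t^2+(1+\gamma)V+\delta .$$
If $\gamma=0$, letting $t\to\infty$ gives a contradiction. If $\gamma>0$, taking $t=b/\gamma$ gives $b^2\le\gamma(V+\delta)$. ∎

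### A two-point inequality

**Lemma 2.** *If $P$ is a continuous $(\gamma,\delta)$-projector, then for all $w\in\mathbb R^n$ and $x\in S$,*
$$\|w-P(w)\|^2+\tfrac14\|x-P(w)\|^2\le\|w-x\|^2+6\gamma\,d(w)^2+3\delta .$$

*Proof.* Put $s=P(w)$, $L=\|x-s\|$, $d=d(w)$, $\bar x=(x+s)/2$ and $b=d(\bar x)$. Lemma 1 gives $b^2\le\gamma(L^2/4+\delta)$, hence
$$4db\le4\gamma d^2+L^2/4+\delta.$$
Since $\|w-\bar x\|\ge\max\{d-b,0\}$, we have $\|w-\bar x\|^2\ge d^2-2db$. The parallelogram law then yields
$$\begin{aligned}\|w-x\|^2-\|w-s\|^2&=2\|w-\bar x\|^2-2\|w-s\|^2+L^2/2\\&\ge L^2/2-4db-2\gamma d^2-2\delta\\&\ge L^2/4-6\gamma d^2-3\delta .\qquad∎\end{aligned}$$

### One round

**Lemma 3.** *Under the assumptions of Theorem 1, a round of length $N\in[N_0,N_1]$ from any center $c$ returns a point $\bar x$ with*
$$\|\bar x-x^*\|^2\le\tfrac14\|c-x^*\|^2+\frac{96\kappa\delta}N+\frac{432\|v\|^2}\alpha .$$

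*Proof.* The definitions of $N_0$, $N_1$ and $B$ give
$$1\le B\le N,\qquad BN\ge144\kappa,\qquad144\mu B^2N\le\kappa .\tag{5}$$
In particular, $B\gamma\le B\mu\le144^{-2}$. Write
$$D=\|c-x^*\|,\quad w_t=c+A^Tp_t,\quad h_t=\ell(s_t,p_t),\quad\zeta=\max_{t\le N}\|Z_t\|.$$

*Step 1: projector errors.* Each $p_t$ is a convex combination of $p_{t-1}$ and $-\eta(Z_{t-1}+r_{t-1})$, and $\|r_{t-1}\|\le2\zeta$. Hence $\|p_t\|\le3\eta\zeta$. Since $d(w_t)\le\|w_t-x^*\|$,
$$\gamma\,d(w_t)^2+\delta\le e:=\gamma\big(2D^2+18\|A\|^2\eta^2\zeta^2\big)+\delta .$$
Definition 2 and the remark after (2) give
$$h_t\le\ell(x^*,p_t)+e\le D^2+6\eta\zeta\|v\|+e.\tag{6}$$
For $t\ge2$, Lemma 2 with $w=w_{t-1}$ and $x=s_t$ gives
$$h_{t-1}+\tfrac14\|s_t-s_{t-1}\|^2\le\ell(s_t,p_{t-1})+6e.\tag{7}$$

*Step 2: telescoping.* By REC, $\frac B4\|s_t-s_{t-1}\|^2\ge\eta\|r_t-r_{t-1}\|^2$ for $t\ge2$. Combining this with (7) and the update of $p_t$,
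$$\begin{aligned}(B+1)h_t-Bh_{t-1}&\ge\|s_t-c\|^2+2\eta\langle Z_{t-1}+r_{t-1},r_t\rangle+\eta\|r_t-r_{t-1}\|^2-6Be\\&=\|s_t-c\|^2+\eta\big(\|Z_t\|^2-\|Z_{t-1}\|^2+\|r_{t-1}\|^2\big)-6Be .\end{aligned}$$
Since $p_1=0$, we also have $(B+1)h_1\ge\|s_1-c\|^2$. Add this to the inequalities for $t=2,\dots,j$. The left sides sum to $\sum_{t\le j}h_t+Bh_j$. Using $Z_1=r_1$, (6) and $j+B\le2N$, we obtain for $2\le j\le N$
$$\sum_{t\le j}\|s_t-c\|^2+\eta\|Z_j\|^2\le H:=2ND^2+12N\eta\zeta\|v\|+8BNe.\tag{8}$$

For $j=1$, REC and Lemma 2 with $w=c$ and $x=x^*$ give $\eta\|Z_1+v\|^2\le B(D^2+6e)$. Therefore
$$\eta\|Z_1\|^2\le B(D^2+6e)+2\eta\zeta\|v\|\le H.$$
Together with (8), this proves $\eta\zeta^2\le H$.

*Step 3: eliminating $\zeta$.* By (5),
$$8BNe=16B\gamma ND^2+\frac{36\mu B^2N}{\kappa}\eta\zeta^2+8BN\delta\le ND^2+\tfrac14\eta\zeta^2+8BN\delta .$$
Also $12N\eta\zeta\|v\|\le\frac14\eta\zeta^2+144N^2\eta\|v\|^2$. Substituting both bounds into $H$ and using $\eta\zeta^2\le H$ gives
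$$H\le6ND^2+16BN\delta+288N^2\eta\|v\|^2=\alpha\eta N^2Q,$$
where
$$Q=\frac{24\kappa D^2}{BN}+\frac{64\kappa\delta}N+\frac{288\|v\|^2}\alpha .$$

*Step 4: reconstruction error.* Let $V=\frac1N\sum_t\|s_t-\bar x\|^2$. Since $A\bar x-y=Z_N/N$, inequality (8) with $j=N$ gives
$$\|A\bar x-y\|^2\le\alpha Q,\qquad V\le\frac HN\le\frac{BNQ}{4\kappa}.$$
Moreover, $\delta\le NQ/(64\kappa)$. Lemma 1 and (5) therefore yield
$$\chi\,d(\bar x)^2\le\mu(V+\delta)\le\frac{\mu BNQ}{2\kappa}\le\frac Q{288}.$$

Let $x$ be a point nearest to $\bar x$ in the closure of $S$, where REC still holds. Then
$$\sqrt\alpha\,\|x-x^*\|\le\|A\|\,d(\bar x)+\|A\bar x-y\|+\|v\|.$$
Consequently,
$$\|\bar x-x^*\|\le2\sqrt\chi\,d(\bar x)+\sqrt Q+\frac{\|v\|}{\sqrt\alpha}\le\Big(1+\frac3{\sqrt{288}}\Big)\sqrt Q.$$
The square of the right side is at most $3Q/2$. The lemma follows from $BN\ge144\kappa$. ∎

### Completing the proof

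The bound on $\mu$ gives $N_0\le61\kappa\le N_1$, so Lemma 3 applies to every round. Each of the two phases of the schedule uses at most $T/2$ calls.

Successive round lengths grow by a factor of at most 2. By induction, if round $j$ has length $N$, the squared error after it is at most
$$4^{-j}\|x^*\|^2+\frac{192\kappa\delta}N+\frac{576\|v\|^2}\alpha .$$
At termination, $j\ge T/(2N_0)-1$ and $N>\frac12\min\{T/4,N_1\}$. This gives the first bound. For $\gamma=0$, use $N_0\le13\sqrt\kappa$. ∎

### Proof of Proposition 1

By Lemma 1, the closure $C$ of $S$ is convex. Every vector of $W=\operatorname{span}(C-C)$ is a multiple of an element of $C-C$, so the REC inequalities hold on $W$. Writing $\Pi$ for metric projections, the operator $\Pi_W(I-\beta^{-1}A^TA)$ thus has norm at most $1-1/\kappa$ on $W$.

For $s\in C$, convexity gives $\|w-s\|^2\ge d(w)^2+\|s-\Pi_Cw\|^2$. Hence $\|P(w)-\Pi_Cw\|\le\sqrt\delta$. Since $C\subset x^*+W$ and $\Pi_C$ is nonexpansive, we also have $\|\Pi_Cw-x^*\|\le\|\Pi_W(w-x^*)\|$.

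For $t\ge1$, the vector $x_t-x^*$ lies in $W$. These facts give
$$\|x_{t+1}-x^*\|\le(1-1/\kappa)\|x_t-x^*\|+\sqrt\delta .$$
Summing the geometric series completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $\Pi$ project onto the row space of $A$, so that $u(x)=\Pi(x-x^*)$. Condition (3) gives $\|u(s)\|^2\ge\|s-x^*\|^2/\chi$ for $s\in S$. Hence
$$\|s-u(s)-x^*\|^2\le(\chi-1)\|u(s)\|^2.\tag{9}$$

Fix a round with center $c=c_j$, and note that $Ac=y$. Put
$$D=\|c-x^*\|,\quad\tau=\Delta/4,\quad\Lambda_t=1/\tau+\gamma t,\quad M=(1+\gamma)(D^2+\delta),$$
and $u_t=u(s_t)=\Pi(s_t-c)$. Since $p_t$ lies in the row space, $\|c+p_t-x^*\|^2=D^2+\|p_t\|^2$. Expanding Definition 2 gives
$$\|s_t-c\|^2\le2\langle u_t,p_t\rangle+\gamma\|p_t\|^2+M.$$
The potential $\Psi_t=\|Z_t\|^2/\Lambda_t$ satisfies
$$\begin{aligned}\Psi_t-\Psi_{t-1}&=-\frac{\gamma\|Z_{t-1}\|^2}{\Lambda_t\Lambda_{t-1}}+\frac{2\langle Z_{t-1},u_t\rangle+\|u_t\|^2}{\Lambda_t}\\&\le-\gamma\|p_t\|^2-2\langle u_t,p_t\rangle+\tau\|s_t-c\|^2 .\end{aligned}$$
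Adding these inequalities and summing over $t$ yields
$$(1-\tau)\sum_t\|s_t-c\|^2+\Psi_N\le NM.$$

Let $\bar x$ and $V$ be the mean and variance of the $s_t$. Put $\bar u=u(\bar x)=Z_N/N$ and $g=\Lambda_N/N=\gamma+1/(\tau N)$. Since $\frac1N\sum_t\|s_t-c\|^2\ge V+\|\bar u\|^2$,
$$V+\frac{1+g}g\|\bar u\|^2\le\frac M{1-\tau}.\tag{10}$$
For $s=P(\bar x)$, Definitions 2 and 3 give
$$\|u(s)\|\le\|\bar u\|+\|s-\bar x\|\le\|\bar u\|+\sqrt{(1+\gamma)\nu V}+\sqrt{\big((1+\gamma)\nu+1\big)\delta}.$$
By Cauchy–Schwarz, (10) and $g\ge\gamma$,
$$\Big(\|\bar u\|+\sqrt{(1+\gamma)\nu V}\Big)^2\le\Big(\frac g{1+g}+(1+\gamma)\nu\Big)\frac M{1-\tau}\le\frac{g+(1+\gamma)^2\nu}{1-\tau}(D^2+\delta).$$
The choice of $N$ ensures
$$(\chi-1)\frac{g+(1+\gamma)^2\nu}{1-\tau}\le\frac{1-3\Delta/4}{1-\Delta/4}\le(1-\Delta/4)^2 .$$
Also $(\chi-1)\big((1+\gamma)\nu+1\big)\le\chi$, because $\Delta>0$. Substituting into (9) gives
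$$\|c_{j+1}-x^*\|\le(1-\Delta/4)D+2\sqrt{\chi\delta}.$$
Iterating from $\|c_0-x^*\|\le\|x^*\|$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

We use the resisting-oracle technique of [16]: we answer the queries first, then exhibit an instance consistent with the answers. Part (a) adapts the classical chain construction. Part (b) adapts the simplex example for Frank–Wolfe methods [17]; see [18] for related constructions with weak proximal oracles.

Write $\mathbb R^n=U\oplus K$ with $\dim K=4T+2$, and let $A$ be the coordinate projection onto $U$.

**(a)** Let $\dim U=4T+2$, $J=2T$, $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and $\sigma=\sqrt{2(1+q^2)}$. For orthonormal vectors $u_1,\dots,u_J\in U$ and $k_1,\dots,k_{J+1}\in K$, define
$$b_j=\frac{u_j-qu_{j+1}+qk_j+k_{j+1}}\sigma\quad(j<J),\qquad b_J=\frac{u_J+qk_J+\sqrt{1+q^2}\,k_{J+1}}\sigma .$$
The $b_j$ are orthonormal. Let $S$ be their span and $P$ the orthogonal projector onto $S$. In the bases $(b_j)$ and $(u_j)$, the restriction of $A$ to $S$ is $(I-qE)/\sigma$, where $E$ is a shift of norm 1. Thus REC holds with ratio $(1+q)^2/(1-q)^2=\kappa$.

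Let $x^*=a\sum_jq^{j-1}b_j$, with $a>0$ chosen so that $\|x^*\|=D$. Then $y=au_1/\sigma$.

Fix $u_1$ and $k_1$ in advance. After query $w_t$, choose $u_{t+1}$ and $k_{t+1}$ orthogonal to $w_1,\dots,w_t$ and to the vectors already chosen. Answer $\sum_{j\le t}\langle w_t,b_j\rangle b_j$. At the end, choose the remaining vectors orthogonal to all queries and to $\hat x$. Then $w_t\perp b_j$ for $j>t$, so every answer equals $P(w_t)$.

Direct calculation gives $\langle x^*,k_{j+1}\rangle\ge aq^{j-1}/\sqrt2$ for $1\le j\le J$. Since $\hat x\perp k_{j+1}$ for $j>T$,
$$\|\hat x-x^*\|^2\ge\frac{a^2}2\sum_{j=T+1}^{2T}q^{2j-2}=\frac{D^2q^{2T}}{2(1+q^{2T})}\ge\frac{D^2q^{2T}}4 .$$

**Common setup for (b)–(d).** We give the method $y=0$ and answer with points of $U$. Afterwards we choose a unit vector $g\in K$ orthogonal to all queries and to $\hat x$. We set $x^*=\rho g$, where $\rho^2$ is the claimed lower bound on the squared error. Then $\|\hat x-x^*\|\ge\rho$. We may assume $\rho>0$. It remains to construct $S$ and $P$.

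**(b)** Let $U=\mathbb R^{2T}$ and $a_i=\sqrt\delta\,\big(e_i-\frac1{2T}\mathbf 1\big)$. Answer each query with the nearest $a_i$, breaking ties by index. Choose a set $I$ of $T$ indices that contains all those used, and let
$$S=\operatorname{conv}\big(\{a_i:i\in I\}\cup\{a_i+2\rho g:i\notin I\}\big).$$
The average of the vertices is $x^*$.

A difference of two points of $S$ has the form $\sqrt\delta\,\theta+\rho\big(\sum_{i\notin I}\theta_i-\sum_{i\in I}\theta_i\big)g$, with $\sum_i\theta_i=0$. Its $K$-component has squared norm at most $2T\rho^2\|\theta\|^2\le(\kappa-1)\delta\|\theta\|^2$. This proves $REC(S,1/\kappa,1)$.

For a query $w$ and a point $x\in S$ with vertex weights $\lambda$, the relation $w\perp g$ gives
$$\|w-x\|^2\ge\Big\|w-\sum_i\lambda_ia_i\Big\|^2=\sum_i\lambda_i\|w-a_i\|^2-\delta(1-\|\lambda\|^2).$$
Since $\|\lambda\|^2\ge1/(2T)$, each answer satisfies Definition 2 with strict inequality. It therefore remains valid on a small ball around its query.

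Choose these balls disjoint for distinct queries. Outside them, let $P=\Pi_S$. Inside each, interpolate continuously between the answer at the center and $\Pi_S(w)$ at the boundary. The valid answers at any $w$ form a convex set, so $P$ is a continuous $(0,\delta)$-projector.

**(c)** Let $U=\mathbb R$, and answer every query with a fixed $a\in U$ of norm $\rho/\sqrt{\chi-1}$. Let $S$ be the segment of points $x_\theta=(1-\theta)a+\theta\rho g$, $0\le\theta\le1$. Then $REC(S,1/\chi,1/\chi)$ holds. For $w\perp g$ and every $\theta\in[0,1]$,
$$\begin{aligned}\|w-a\|^2&\le(1+\gamma)\|w-(1-\theta)a\|^2+(1+1/\gamma)\theta^2\|a\|^2\\&=(1+\gamma)\|w-x_\theta\|^2+(1+\gamma)\theta^2\rho^2\Big(\frac1{\gamma(\chi-1)}-1\Big)\\&\le(1+\gamma)\|w-x_\theta\|^2+\delta ,\end{aligned}$$
where the last step uses the value of $\rho$. Thus $a$ is a valid answer to every query.

Define $P(w)=x_{\theta(w)}$, where $\theta(w)$ is the least $\theta\in[0,1]$ such that $\|w-x_\theta\|^2\le(1+\gamma)d(w)^2+\delta$. This is the positive part of the smaller root of a quadratic in $\theta$. That quadratic has a fixed positive leading coefficient, coefficients continuous in $w$, and nonnegative discriminant. Hence $P$ is continuous, and it agrees with the answers.

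**(d)** Let $U=\mathbb R^2$, $\sigma=\sqrt{\nu/(1-\nu)}$, and
$$S=\Big\{\xi e_1+ae_2+bg:\ \xi\in\mathbb R,\ b\ge0,\ a=\sigma\big(\sqrt{\xi^2+b^2}-D\big)\Big\}.$$
This closed half-cone contains $x^*=Dg$. Its slice $b=0$ does not depend on $g$. We answer each query with a nearest point of that slice, using a fixed rule for ties.

Write $r=\sqrt{\xi^2+b^2}$. If $w\perp g$, replacing $(\xi,b)$ by $(\pm r,0)$, with the sign of $\langle w,e_1\rangle$, does not increase the distance to $w$. The answers are therefore exact projections onto $S$, and they extend to an exact projector.

Every point of $S$ satisfies
$$|b-D|\le|r-D|+(r-b)\le\frac{|a|}\sigma+|\xi|\le\sqrt{\frac{a^2+\xi^2}\nu}.$$
This is condition (3) with $\chi=1+1/\nu$.

Finally, consider a convex combination $\bar x$ of points of $S$ with parameters $z_i=(\xi_i,b_i)$, and put $\bar z=\sum_i\lambda_iz_i$. Project $\bar x$ onto the ray of $S$ that leaves the apex in the direction determined by $\bar z$ (any ray if $\bar z=0$). This gives
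$$d(\bar x)\le\frac\sigma{\sqrt{1+\sigma^2}}\Big(\sum_i\lambda_i\|z_i\|-\|\bar z\|\Big)\le\sqrt\nu\sum_i\lambda_i\|z_i-\bar z\|\le\sqrt{\nu V}.$$
Hence $S$ has defect at most $\nu$. ∎
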